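\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}

\title{\bf Poisson statistics of the complex Dirac eigenvalues in lattice QCD at large chemical potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the microscopic eigenvalue statistics of the staggered Dirac operator of four-dimensional $SU(N)$ lattice gauge theory, $N\ge3$, at large chemical potential. The temporal extent is fixed and the spatial volume tends to infinity. Above a volume-independent threshold of the chemical potential, we prove that the eigenvectors are localized, that the eigenvalue density is two-dimensional, and that the unfolded eigenvalues converge to the Poisson process in the complex plane. The gauge coupling is arbitrary, and dynamical quarks may be included through the modulus of their determinant. The threshold depends on $N$, the temporal extent, the coupling and the number of flavors. This establishes the Poisson end of the crossover observed numerically by Markum, Pullirsch and Wettig.
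\end{abstract}

\section{Introduction}\label{intro}

A quark chemical potential $\mu$ moves the eigenvalues of the QCD Dirac operator into the complex plane. Most of what is known analytically about their local correlations comes from effective models. Stephanov \cite{Steph} introduced a chiral random matrix model with $\mu\ne0$. Akemann \cite{A} proposed a complex extension of the chiral Gaussian Unitary Ensemble and studied it at weak and at strong non-Hermiticity. A solvable model in the universality class of the chiral Lagrangian was then found by Osborn \cite{Osborn,AOSV}. At small $\mu$ such models describe lattice data well \cite{AW}.

One of the lattice results recalled in \cite{A} lies outside this picture. Markum, Pullirsch and Wettig \cite{MPW} measured the nearest neighbor spacings of the staggered Dirac operator. With growing $\mu$ the distribution passes from the Wigner--Dyson form to that of the Ginibre ensemble, and then to
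\begin{equation}\label{spacing}
P(s)=\frac{\pi}{2}\,s\,e^{-\pi s^2/4},
\end{equation}
the law of independent points in the plane. The eigenvalue models of \cite{A,Osborn} do not reach this last regime, since they contain a Vandermonde determinant at every degree of non-Hermiticity. Whether the regime survives in large volumes is a question about the lattice operator itself, and we have found no proof in the literature.

We prove here that it does survive. For every sufficiently large fixed $\mu$ the whole local eigenvalue process becomes Poisson as the spatial volume grows. The result holds at any gauge coupling. It covers quenched ensembles, ensembles generated with dynamical quarks at $\mu=0$, and phase quenched ensembles. It concerns a fixed temporal extent, and we take no continuum limit.

The natural explanation, already suggested in \cite{MPW}, is that the forward hopping term in time dominates. By itself this does not give (\ref{spacing}). The forward term is a multiple of a unitary operator, so its eigenvalues lie on a circle. The remaining terms are much larger than the level spacing. They must spread the eigenvalues over a two-dimensional region without correlating them. Non-Hermiticity alone does not guarantee this. In the one-dimensional Hatano--Nelson model the complex eigenvalues accumulate on curves and are regularly spaced \cite{GK}.

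For self-adjoint random Schr\"odinger operators, Poisson statistics in the localized regime goes back to Molchanov \cite{Mol} and Minami \cite{Min}. The latter work relies on the fractional moment bounds of Aizenman and Molchanov \cite{AM}. Dietlein and Elgart \cite{DE} treated random perturbations that are not of rank one. Numerical evidence exists for the Dirac operator at high temperature and $\mu=0$ \cite{KP}, and for complex random potentials \cite{HS}. The proofs just cited do not apply to our problem. The operator is not normal, it does not depend monotonically on the disorder, and the gauge links may be correlated over arbitrary distances.

Our proof has three main steps. Localization follows from a recursion for ratios of determinants. The spreading into the plane follows from an algebraic fact: the squared modulus of the quark determinant has no repeated factor as a polynomial in the interior temporal links of a cube. This step uses $\mu\neq0$ and $N\ge3$. Finally, the Poisson law is obtained by resampling the links in a single cube, which requires no decay of correlations of the gauge field.

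In section \ref{model} we define the model and state the theorem. Section \ref{loc} contains the fractional moment bound, and section \ref{attach} assigns the eigenvalues to places on the lattice. In section \ref{spread} we show that the links move these eigenvalues in two independent directions. The microscopic limit is taken in section \ref{micro}, and section \ref{con} gives our conclusions.

\section{The model}\label{model}

Fix the number of colors $N\ge3$ and an even temporal extent $T\ge4$. For even $L$ let $\Lambda=(\mathbb Z/L\mathbb Z)^3$. The lattice $\Lambda\times\mathbb Z/T\mathbb Z$ carries links $U_\nu(x,t)\in SU(N)$ and quark fields $\psi(x,t)\in\C^N$, antiperiodic in $t$. Up to a factor $1/2$, the staggered Dirac operator with chemical potential \cite{HK} is
\begin{align}\label{Dirac}
(D(\mu)\psi)(x,t)={}&\sum_{i=1}^3\eta_i(x)\big[U_i(x,t)\psi(x+e_i,t)-U_i(x-e_i,t)^{-1}\psi(x-e_i,t)\big]\\
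&+\eta_4(x)\big[e^{\mu}U_4(x,t)\psi(x,t+1)-e^{-\mu}U_4(x,t-1)^{-1}\psi(x,t-1)\big],\nonumber
\end{align}
where $\eta_\nu(x)=(-1)^{x_1+\dots+x_{\nu-1}}$. We call the $T$ sites above $x\in\Lambda$ the \emph{line} $x$, and write $\psi_x\in\C^{NT}$ for the restriction of $\psi$ to it. Put
\[
\eps=e^{-\mu},\qquad M=\eps D(\mu),\qquad n=NTL^3 ,
\]
and let $z_1,\dots,z_n$ be the eigenvalues of $M$. Eigenvalues are always counted with algebraic multiplicity. The forward temporal term of $M$ is unitary and the rest has norm at most $7\eps$. We assume $\eps\le1/20$, so that $\frac12<|z_j|<\frac32$.

We need only the following property of the law $\PP$ of the links.

\medskip\noindent
{\bf (G)} \emph{$\PP$ has a continuous density with respect to Haar measure. The conditional densities of one temporal link, given all other links, are bounded by a constant $C_0$ and are equicontinuous, uniformly in $L$, the link and the condition.}
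\medskip

Condition (G) holds for
\begin{equation}\label{QCD}
d\PP\ \propto\ e^{-\beta S_W(U)}\prod_{f=1}^{N_f}\big|\det(D(\mu_f)+m_f)\big|^{\nu_f}\,dU ,
\end{equation}
where $S_W$ is the Wilson plaquette action, $\beta\in\mathbb R$, $N_f\ge0$, $\nu_f>0$ and $\mu_f,m_f\in\C$. Indeed, as a function of one link each determinant is a polynomial of degree at most $2N$ in the entries of $U$ and $\bar U$. After normalization these polynomials range over the unit sphere of a finite-dimensional space. The conditional densities therefore lie in a compact set of continuous functions. This set does not depend on $\mu_f$ or $m_f$, so the phase quenched choice $\mu_f=\mu$ is allowed.

To unfold the spectrum we use the smoothed density of the given configuration. Fix $0<a<3/2$ and put
\begin{equation}\label{unfold}
\delta=L^{-a},\qquad k(z)=\frac{e^{-|z|/\delta}}{2\pi\delta^2},\qquad \hat\rho(z)=\frac1n\sum_{i=1}^nk(z-z_i).
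\end{equation}
The unfolded spectrum seen from $z_j$ is the point configuration
\[
\Xi_j=\Big\{\sqrt{n\hat\rho(z_j)}\,(z_i-z_j):\ i\ne j\Big\}.
\]
Distances $|x-y|$ on $\Lambda$ are taken in the maximum norm.

\begin{theorem}
Let $N\ge3$, let $T\ge4$ be even, and assume {\rm(G)}. There is $\mu_0=\mu_0(N,T,C_0)$ such that the following holds for every fixed $\mu\ge\mu_0$.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that, for every $\ell\ge1$ and $L$, all but an expected fraction $C\ell^{-9}$ of the eigenvalues have a center $x\in\Lambda$ about which their eigenvectors satisfy
\begin{equation}\label{decay}
\Big(\sum_{|y-x|>j}|\psi_y|^2\Big)^{1/2}\le e^{-j/5}\|\psi\|\qquad\text{for all }j\ge2\ell .
\end{equation}
\item[(b)] Every weak limit as $L\to\infty$ of the mean eigenvalue distribution $\frac1n\E\sum_j\delta_{z_j}$ is absolutely continuous with respect to area.
\item[(c)] Let $\Pi$ be the Poisson process of intensity one in $\C$. For every bounded function $\Psi$ of a point configuration that is continuous in the vague topology,
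\[
\frac1n\sum_{j=1}^n\Psi(\Xi_j)\longrightarrow\E\,\Psi(\Pi)\qquad\text{in probability as }L\to\infty .
\]
\end{enumerate}
\end{theorem}

In particular, the histogram of the spacings $s_j=2\min\{|w|:w\in\Xi_j\}$ of a single gauge configuration converges in probability to (\ref{spacing}). The complex spacing ratios of \cite{SRP}, which do not involve any unfolding, become uniformly distributed in the unit disc.

We now fix some notation. For $A\subset\Lambda$ let $1_A$ be the projection onto the lines in $A$, and let $M_A$ be the restriction of $M$ to these lines. Its spectrum is $\sigma_A$, and
\[
Z_A(z)=\det(M_A-z),\qquad G_A(z)=(M_A-z)^{-1}.
\]
The blocks of $G_A$ are written $G_A(x,y;z)$, and $G_A$ is extended by zero outside $A$. Let $\cF_A$ be generated by all links except the temporal links of the lines in $A$. Applying (G) to one link after another shows that the conditional density of these $T|A|$ links given $\cF_A$ is at most $C_0^{T|A|}$. For bounded $|A|$ these densities are also equicontinuous. Constants $C,c$ depend only on $N,T,C_0$ unless a further dependence is indicated.

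A polynomial on $SU(N)$ extends uniquely to $SL_N(\C)$, and we use this to remove lines exactly. Let
\[
\Delta(u)=\diag(u,\dots,u,u^{1-N}).
\]
Set all temporal links of the lines in $X\subset A$ equal to $\Delta(u)$. Then, for any fixed matrix $\Sigma$,
\begin{equation}\label{remove}
\lim_{u\to\infty}u^{-2(N-1)T|X|}\det(M_A-z-\Sigma)=c_X\det\big((M_A-z-\Sigma)_{A\setminus X}\big),
\end{equation}
with $c_X\neq0$ depending on $\eps$. To see this, divide the rows of $X$ of color less than $N$ by $u$, and those of color $N$ by $u^{N-1}$. In the limit the former keep only their forward temporal entry and the latter only their backward one. The matrix becomes block triangular, with a weighted permutation matrix on $X$. The same argument applies with $\Delta(1/u)$ in place of $\Delta(u)$. Taking $X=A$ shows that these determinants never vanish identically in the temporal links.

\section{Localization from ratios of determinants}\label{loc}

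We use the fractional moments of \cite{AM}. Averages of determinants have been applied to non-monotone self-adjoint disorder in \cite{ETV,ESS}. Here they are combined with a recursion of the kind used for polymer gases \cite{GrK}.

\begin{lemma}\label{FM}
There are $s\in(0,1)$, $\eps_0>0$ and $C$ such that, for $\eps\le\eps_0$, $A\subset\Lambda$, $x,y\in A$ and $|z|\le3$,
\begin{equation}\label{fm}
\E\big[\|G_A(x,y;z)\|^s\,\big|\,\cF_A\big]\le Ce^{-|x-y|}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f\ne0$ be a polynomial in $m$ links, of degree at most $2N$ in each. For a small $s=s(N)$,
\begin{equation}\label{remez}
\int\big(\sup|f|/|f|\big)^s\,dU\le C^m .
\end{equation}
Indeed, in Euler angles Haar measure has a bounded density, and $f$ is a trigonometric polynomial of bounded degree in each angle. For one angle the bound follows by factorizing $f$ and using H\"older's inequality. For several angles, set them one after another to their values at a maximum of $|f|$. This writes $\sup|f|/|f|$ as a telescoping product, which we integrate in the same order.

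Expand $Z_A$ over permutations. Join two lines when the permutation uses a spatial link between them, and let $\gamma$ be the component of $x$. This gives
\begin{equation}\label{poly}
Z_A=Z_{\{x\}}Z_{A\setminus x}+\sum_{\gamma\ni x,\ |\gamma|\ge2}w(\gamma)Z_{A\setminus\gamma},\qquad |w(\gamma)|\le(C\eps)^{|\gamma|},
\end{equation}
where $\gamma\subset A$ is connected. The bound holds because each row has a bounded number of entries and at least one spatial hop leaves each line of $\gamma$. The same expansion of the cofactors gives
\begin{equation}\label{cof}
Z_A\,G_A(x,y)=\sum_{\gamma\ni x,y}w_{xy}(\gamma)Z_{A\setminus\gamma},\qquad\|w_{xy}(\gamma)\|\le C^{|\gamma|}\eps^{|\gamma|-1}.
\end{equation}
There are at most $C^m$ connected sets of size $m$ containing $x$.

If $P_x$ is the Polyakov loop of the line $x$, then $|Z_{\{x\}}|=|\det(z^T+P_x)|+O(\eps^2)$. For given $z$ and small $\eps$, one of the choices $P_x=1$ and $P_x=e^{2\pi i/N}$ therefore gives $|Z_{\{x\}}|\ge c$. We call a line \emph{frozen} when its temporal links are set to fixed values with this property.

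For disjoint $X,Y\subset A$, let $Z(X,Y)$ be $Z_{A\setminus X}$ with the lines of $Y$ frozen, and put
\[
\alpha(X,Y)=\E\big[\,|Z(X,Y)/Z_A|^s\,\big|\,\cF_A\big].
\]
These numbers are finite by (\ref{remove}) and (\ref{remez}). Integrating over the temporal links of $Y$ gives $\alpha(\emptyset,Y)\le C_1^{|Y|}$, with $C_1\ge1$ independent of $\eps$. If $x\in X$, we apply (\ref{poly}) to $Z(X\setminus x,Y\cup x)$ and solve for the first term on the right. The result is
\[
\alpha(X,Y)\le c^{-s}\Big[\alpha(X\setminus x,Y\cup x)+\sum_{\gamma\ni x,\ |\gamma|\ge2}(C\eps)^{s|\gamma|}\,\alpha(X\cup\gamma,Y\setminus\gamma)\Big].
\]
Let $C_2=3c^{-s}C_1$, and let $\alpha_*$ be the maximum of $\alpha(X,Y)C_2^{-|X|}C_1^{-|Y|}$. For $X\ne\emptyset$ and small $\eps$ this quantity is at most
\[
\alpha_*\Big[\frac13+c^{-s}\sum_{\gamma\ni x,\ |\gamma|\ge2}\big((C\eps)^sC_2\big)^{|\gamma|}\Big]\le\frac23\,\alpha_* .
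\]
The maximum is thus attained at $X=\emptyset$, and $\alpha_*\le1$. We insert $\alpha(\gamma,\emptyset)\le C_2^{|\gamma|}$ into (\ref{cof}). Since $|\gamma|-1\ge|x-y|$ there, (\ref{fm}) follows for small $\eps$.
\end{proof}

From now on $\eps\le\min(\eps_0,1/20)$ is fixed. This is the only restriction on $\mu$.

We record two consequences. Since $\|G_A(z)\|\ge1/\dist(z,\sigma_A)$, the conditional probability that $\dist(z,\sigma_A)\le r$ is at most $C|A|r^s$. If $A'$ is disjoint from $A$, then $\sigma_{A'}$ is $\cF_A$-measurable, so
\begin{equation}\label{twobox}
\PP\big(\dist(\sigma_A,\sigma_{A'})\le r\big)\le C|A||A'|\,r^s .
\end{equation}
Next let
\[
I_A=\sum_{x,y\in A}e^{|x-y|/2}\int_{|z|\le3}\|G_A(x,y;z)\|^s\,d^2z,\qquad\text{so that}\quad\E I_A\le C|A| .
\]
The integrands are subharmonic off $\sigma_A$. With $d=\min(1,\dist(z,\sigma_A))$, the mean value inequality gives, simultaneously for all $|z|\le2$,
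\begin{equation}\label{allz}
\|G_A(x,y;z)\|^s\le I_A\,d^{-2}e^{-|x-y|/2},\qquad\|G_A(z)\|^s\le I_A\,d^{-2}.
\end{equation}
This estimate takes the place of the spectral theorem.

\section{The eigenvalues attached to a line}\label{attach}

We now pass from a fixed $z$ to the eigenvalues themselves. As in multiscale analysis \cite{vDK}, we use that two disjoint regions rarely resonate at the same point.

Fix $x\in\Lambda$. Let $B_j=\{y:|y-x|\le j\}$ and $A_{ij}=B_j\setminus B_i$ for $-1\le i<j$. Thus $B_{-1}=\emptyset$, and $B_j=\Lambda$ for $j\ge L/2$. Let $\ell_*$ be a sufficiently large constant. Define $\ell_x$ as the smallest integer $\ge\ell_*$ such that, for all $j\ge\ell_x$ and all $i<j$,
\begin{equation}\label{good}
I_{A_{ij}}\le j^{20},\qquad\dist(\sigma_{B_i},\sigma_{A_{ij}})\ge j^{-20/s}.
\end{equation}
By Markov's inequality and (\ref{twobox}), this fails for a given $j$ with probability at most $Cj^{-13}$. Hence
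\begin{equation}\label{tail}
\PP(\ell_x>\ell)\le C\ell^{-12},\qquad\E\big[\ell_x^3\,1_{\ell_x>\ell}\big]\le C\ell^{-9}.
\end{equation}

We say that an eigenvalue $\la$ of $M$ is \emph{$\ell$-attached} to $x$ if it has an eigenvector with $|\psi_x|\ge\ell^{-1}\max_y|\psi_y|$.

\begin{lemma}\label{annuli}
There is a constant $q$ such that, if $\ell\ge\ell_x$ and $\la$ is $\ell$-attached to $x$, then
\[
\|G_{A_{ij}}(\la)\|\le j^q\qquad\text{for all }j>i\ge\ell .
\]
\end{lemma}

\begin{proof}
Let $i\ge\ell$. If $\la\notin\sigma_{B_i}$, then $1_{B_i}\psi=-G_{B_i}(\la)M1_{\Lambda\setminus B_i}\psi$. Evaluating this at $x$ and using (\ref{allz}) gives $d^2\le i^Ce^{-i/2}$. In all cases, therefore, $\dist(\la,\sigma_{B_i})\le e^{-i/5}$. For $i<j\le5i$, the second condition in (\ref{good}) now gives $\dist(\la,\sigma_{A_{ij}})\ge\frac12j^{-20/s}$. By (\ref{allz}),
\begin{equation}\label{thin}
\|G_{A_{ij}}(y,y';\la)\|\le j^Ce^{-|y-y'|/2}\qquad(\ell\le i<j\le5i).
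\end{equation}

For general $j$ we glue these resolvents together. If $y\in A_{ij}$ and $m=|y-x|$, let $A(y)=A_{i'j'}$ with $i'=\max(i,\lfloor m/2\rfloor)$ and $j'=\min(j,2m)$. The bound (\ref{thin}) applies to $A(y)$, and $y$ has distance at least $m/2$ from $A_{ij}\setminus A(y)$. Let $G^0$ be the matrix whose block column $y$ is that of $G_{A(y)}(\la)$. Then $(M_{A_{ij}}-\la)G^0=1+\mathcal E$, with
\[
\|\mathcal E\|\le\sum_{m>\ell}m^Ce^{-m/4}\le\tfrac12 .
\]
Hence $\|G_{A_{ij}}(\la)\|\le2\|G^0\|\le j^q$.
\end{proof}

For a fixed inner radius $i\ge\ell_x$, define
\[
K_i=\big\{\tfrac12\le|z|\le\tfrac32:\ \|G_{A_{ij}}(z)\|\le j^q\text{ for all }j>i\big\},\qquad r_j=j^{-q-1},
\]
and, with $H_i=0$,
\[
H_j(z)=G_{A_{ij}}(z)1_{A_{i,i+1}},\qquad\Sigma_j(z)=1_{B_i}MH_j(z)M1_{B_i}.
\]
The Schur complement formula reads
\begin{equation}\label{schur}
\det(M_{B_i}-z-\Sigma_j)=Z_{B_j}/Z_{A_{ij}},\qquad(M_{B_i}-z-\Sigma_j)^{-1}=1_{B_i}G_{B_j}1_{B_i}.
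\end{equation}
The resolvent identity gives $H_{j+1}-H_j=-G_{A_{i,j+1}}1_{A_{j,j+1}}MH_j$ for $j>i$. Within distance $3r_j$ of $K_i$ both resolvents are holomorphic and have norm at most $Cj^q$. By (\ref{allz}), for all $j\geq i$,
\begin{equation}\label{cauchy}
\|H_{j+1}(z)-H_j(z)\|\le j^Ce^{-(j-i)/2}\qquad\text{if }\dist(z,K_i)\le3r_j .
\end{equation}

\begin{lemma}\label{count}
Let $\ell\ge\ell_x$. At most $C\ell^3$ eigenvalues are $\ell$-attached to $x$, and all their eigenvectors satisfy {\rm(\ref{decay})}.
\end{lemma}

\begin{proof}
Take $i=\ell$. By Lemma \ref{annuli}, the set $\mathcal S$ of attached eigenvalues lies in $K_\ell$. For $\la\in\mathcal S$, an eigenvector equals $-H_L(\la)M1_{B_\ell}\psi$ outside $B_\ell$. The range of $H_j$ is supported in $B_j$, so summing (\ref{cauchy}) gives (\ref{decay}).

For $j\ge2\ell$, let $n_j$ be the number of eigenvalues of $M_{B_j}$ within distance $r_j$ of $\mathcal S$. As $\sigma_{B_j}$ has at most $Cj^3$ points, there is $r\in(r_{j+1},r_j)$ such that the contour $\dist(z,\mathcal S)=r$ has distance at least $j^{-C}$ from $\sigma_{B_j}$. On this contour $(M_{B_\ell}-z-\Sigma_j)^{-1}$ has norm at most $j^C$, by (\ref{allz}) and (\ref{schur}). Moreover $\|\Sigma_{j+1}-\Sigma_j\|\le j^Ce^{-j/4}$. No zero of the determinant therefore crosses the contour when $\Sigma_j$ is deformed linearly into $\Sigma_{j+1}$. By (\ref{schur}), $M_{B_j}$ and $M_{B_{j+1}}$ have equally many eigenvalues inside it. Thus $n_{j+1}\le n_j\le n_{2\ell}\le C\ell^3$. For large $j$ we have $M_{B_j}=M$.
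\end{proof}

Every eigenvalue is $1$-attached to a line $x$ on which one of its eigenvectors is largest. If $\ell_x\le\ell$, then (\ref{decay}) holds. The remaining eigenvalues number at most $C\sum_x\ell_x^31_{\ell_x>\ell}$. Together with (\ref{tail}) this proves part (a) of the theorem.

\section{The spreading into the complex plane}\label{spread}

Fix $\ell\ge\ell_*$ and let $L>2\ell+4$. Write $B=B_{\ell+1}$ and $B'=B_\ell$, and let $\theta\in SU(N)^{T|B|}$ denote the temporal links of $B$. Put
\begin{equation}\label{Fdef}
\Sigma(z)=1_BMG_{\Lambda\setminus B}(z)M1_B,\qquad F(\theta,z)=\det\big(M_B-z-\Sigma(z)\big)=Z_\Lambda/Z_{\Lambda\setminus B}.
\end{equation}
The matrix $\Sigma$ does not depend on $\theta$ and acts only on the outer layer $B\setminus B'$. Let
\[
J=|d_\theta\operatorname{Re}F\wedge d_\theta\operatorname{Im}F|
\]
be the Jacobian of $\theta\mapsto F$. A zero $\la$ of $F$ with $|\partial_zF|\,J\ne0$ is a simple eigenvalue that $\theta$ moves in two independent directions. We will show that this is the typical situation, uniformly in the volume.

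Let $\mathcal O$ be the ring of polynomial functions on $SL_N(\C)^{T|B|}$. It has unique factorization, as does the coordinate ring of any simply connected semisimple group \cite{Popov}. For $f\in\mathcal O$, let $\bar f\in\mathcal O$ be the polynomial that equals the complex conjugate of $f$ on unitary links. It is obtained by conjugating the coefficients and replacing each temporal link $U$ by $(U^{-1})^{\sf T}$.

\begin{lemma}\label{algebra}
Let $0<\eps<1$ and $|z|>3\eps$. Fix any spatial links and any matrix $\Sigma$ acting on $B\setminus B'$, and let $f=\det(M_B-z-\Sigma)\in\mathcal O$. If $h\in\mathcal O$ depends on a temporal link of $B'$, then $h^2$ does not divide $f\bar f$.
\end{lemma}

\begin{proof}
Suppose that $h^2$ divides $f\bar f$ and that $h$ depends on the line $y\in B'$. Choose a neighboring line $y'\in B'$. After a gauge transformation on $y'$, the spatial links between $y$ and $y'$ equal $1$.

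\emph{Reduction to two lines.} Substitute $U_4(y,t)=V_t\Delta(u)V_t'$, with new variables $V_t,V_t'\in SL_N(\C)$. The \emph{span} of a nonzero Laurent polynomial in $u$ is its highest degree minus its lowest degree. It is additive under products.

The span of $h$ is positive. Otherwise $h$ would be an eigenfunction of all left translations by $(V_t\Delta(u)V_t^{-1})_t$. These translations generate a normal subgroup of $SL_N(\C)^T$ that is non-central in each factor, hence the whole group. This group has no non-trivial character, so $h$ would not depend on the line $y$.

For each $t$, the coefficients of $u^{\pm1}$ in $M_B$ have rank $N-1$, and those of $u^{\pm(N-1)}$ have rank one. Therefore the span of $f\bar f$ is at most $8(N-1)T$.

Now set $V_t=V'_t=1$ and $U_4(y',t)=\diag(v_1,\dots,v_N)$, where $v_1\cdots v_N=1$. Set the temporal links of all other lines of $B$ to $\Delta(\zeta)$, and take the leading coefficient as $\zeta\to\infty$. These operations respect products and do not increase spans. By (\ref{remove}) they turn $f$ and $\bar f$, up to nonzero constants, into the determinants of the two isolated lines $y,y'$. Fourier transformation in time gives for their product
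\begin{equation}\label{twolines}
\prod_{c=1}^N\ \prod_{\omega^T=-1}Q(\omega u_c,\omega v_c)\,\bar Q(\omega u_c,\omega v_c).
\end{equation}
Here $(u_1,\dots,u_N)=(u,\dots,u,u^{1-N})$ and, with $m(u)=u-\eps^2/u$,
\[
Q(u,v)=\big(z-m(u)\big)\big(z+m(v)\big)+\eps^2,\qquad
\bar Q(u,v)=\big(\bar z-m(1/u)\big)\big(\bar z+m(1/v)\big)+\eps^2 .
\]
The span of (\ref{twolines}) is exactly $8(N-1)T$. No factor of $f\bar f$ can thus have lost any span, and the image of $h$ still has positive span. It follows that (\ref{twolines}) has a multiple root $u\neq0$ for generic $v_1,\dots,v_N$.

\emph{The roots are simple.} We first show that $Q$ is irreducible. With $w=z+m(v)$,
\[
-uQ=w\,u^2-(zw+\eps^2)\,u-\eps^2w .
\]
The coefficients have no common factor. The discriminant vanishes at the two distinct values $w=-\eps^2/(z\pm2i\eps)$. There $|w|<\eps$, so $|m(v)|>2\eps$. Since the critical values of $m$ are $\pm2i\eps$, these zeros are simple as functions of $v$. The discriminant is therefore not a square, and $Q$ is irreducible. The same holds for $\bar Q$.

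The $2T$ polynomials $Q(\omega u,\omega v)$ and $\bar Q(\omega u,\omega v)$ have the same Newton polygon. Their coefficient of $u/v$ is always $\eps^2$. Their coefficients of $u$ are $-z\omega$ and $\eps^2\bar z\omega$, and these $2T$ numbers are distinct because $\eps<1$. The polynomials are thus pairwise coprime. Hence the factors of one color in (\ref{twolines}) have simple and distinct roots for generic $v_c$.

Finally, the roots of color $c$ are non-constant algebraic functions of $v_c$. Since $N\ge3$, any two of the $v_c$ can be varied independently. Different colors therefore have no common root for generic $v_1,\dots,v_N$. This is a contradiction.
\end{proof}

The function $\Sigma(z)$ can have of order $L^3$ poles, so we cannot expect a holomorphic limit as $L\to\infty$. We use instead a smooth extension from the set $K_{\ell+1}$, in the manner of Whitney extensions in small divisor problems.

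\begin{lemma}\label{regular}
For fixed $\ell$, uniformly in $L$ and $x$,
\[
\lim_{\eta\to0}\PP\big(\ell_x\le\ell,\text{ and }|\partial_zF|\,J\le\eta\text{ at some eigenvalue $\ell$-attached to }x\big)=0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth extension.} Condition on $\cF_B$ and take $i=\ell+1$. We may assume that $I_{A_{ij}}\le j^{20}$ for all $j>i$, since otherwise the event is empty. Then (\ref{cauchy}) holds. Choose smooth cutoffs $\chi_j$ that equal one within distance $r_j$ of $K_i$ and zero beyond distance $2r_j$, with derivatives of order $p$ bounded by $C_pr_j^{-p}$. Put
\[
\tilde\Sigma=\sum_{j\ge i}\chi_j(\Sigma_{j+1}-\Sigma_j),\qquad\tilde F(\theta,z)=\det\big(M_B-z-\tilde\Sigma(z)\big).
\]
The function $\tilde\Sigma$ does not depend on $\theta$ and equals $\Sigma$ near $K_i$. By (\ref{cauchy}) and Cauchy's estimates, its $C^p$ norms are bounded by constants depending only on $p$ and $\ell$. Within distance $r_j$ of $K_i$ we have $\|\tilde\Sigma-\Sigma_j\|\le C_\ell e^{-j/3}$.

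Suppose that $\ell_x\le\ell$ and that $\la$ is $\ell$-attached to $x$. Then $\frac12\le|\la|\le\frac32$, $\tilde F(\theta,\la)=0$, and the following hold.
\begin{enumerate}
\item[(i)] All derivatives of $\partial_{\bar z}\tilde\Sigma$, including the function itself, vanish at $\la$.
\item[(ii)] $\max_{|z-\la|\le r_j}|\tilde F(\theta,z)|\ge j^{-C_\ell}$ for all $j\ge C_\ell$.
\item[(iii)] $|\det(M_{B\setminus B'}-\la-\tilde\Sigma(\la))|\ge c_\ell>0$.
\end{enumerate}
Property (i) holds because $\la\in K_i$. For (ii), the disc contains a point at distance at least $j^{-C}$ from $\sigma_{B_j}$. There $(M_B-z-\Sigma_j)^{-1}$ has norm at most $j^C$, and for large $j$ the replacement of $\Sigma_j$ by $\tilde\Sigma$ at most doubles this norm. The inverse of the matrix in (iii) is the restriction of $G_{\Lambda\setminus B'}(\la)$ to $B\setminus B'$. It is bounded by $C_\ell$, by (\ref{cauchy}) with inner radius $\ell$.

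\emph{Step 2: compactness.} The conditional density of $\theta$ is bounded. If the lemma were false, there would be a sequence of conditions, with $\eta\to0$, for which the exceptional sets of $\theta$ have Haar measure bounded below. Along a subsequence the staggered signs in $B$ are constant, the spatial links in $B$ converge, and $\tilde\Sigma$ converges with all its derivatives. The set of $\theta$ that are exceptional infinitely often has positive measure.

All the properties above are preserved in the limit. For the limiting $\tilde F$ there is thus a set of $\theta$ of positive measure for which $\tilde F(\theta,\cdot)$ has a zero $\la$ with $\frac12\le|\la|\le\frac32$, with (i)--(iii), and with
\begin{equation}\label{degenerate}
|\partial_z\tilde F|\,J=0 .
\end{equation}
We show that this is impossible.

\emph{Step 3: Taylor series at a density point.} By (i), the Taylor series of $\tilde F(\theta,\cdot)$ at $\la$ is a series in $z-\la$ alone. By (ii), it has a finite order $p\ge1$. Near $(\theta,\la)$ the equation $\partial_z^{p-1}\tilde F=0$ then defines a smooth function $z=\la(\theta)$. Countably many such graphs cover all the zeros in question. We can therefore fix $p$, one smooth function $\la(\theta)$, and a set $E$ of positive measure on which $\la(\theta)$ is such a zero of order $p$.

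A smooth function that vanishes on $E$ has zero Taylor series at every Lebesgue density point of $E$. Let $\theta_0\in E$ be a density point, and put
\[
z_0=\la(\theta_0),\qquad g=\la(\theta)-z_0,\qquad f=\tilde F(\cdot,z_0)\in\mathcal O .
\]
Expand $\tilde F(\theta,z_0)$ about $z=\la(\theta)$ in powers of $g$ and $\bar g$. The coefficients of the terms containing $\bar g$, and those of $1,g,\dots,g^{p-1}$, vanish on $E$. In the ring $\hat{\mathcal O}$ of formal power series at $\theta_0$ we obtain
\begin{equation}\label{formal}
f=(\text{unit})\cdot g^p .
\end{equation}
We have $f\ne0$ by (\ref{remove}). Hence $d\la$ cannot vanish on a subset of $E$ of positive measure, since at a density point of that subset the series $g$ would be zero. We may thus assume that $dg(\theta_0)\ne0$.

The ideal $(g)\subset\hat{\mathcal O}$ is then prime of height one. The completion $\hat{\mathcal O}$ is flat over $\mathcal O$, and contraction along a flat map of Noetherian rings does not increase the height of a prime \cite[Theorems 8.8 and 15.1]{Mats}. The prime $(g)\cap\mathcal O$ contains $f\neq0$. It is therefore generated by an irreducible polynomial $h$, with $h\mid f$ and $h(\theta_0)=0$.

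This polynomial depends on a temporal link of $B'$. Otherwise $f$ would vanish for all values of these links, the others being kept at $\theta_0$. Removing $B'$ by (\ref{remove}) would then contradict (iii).

If $p\ge2$, then (\ref{formal}) shows that $h$ divides $Xf$ for every left invariant vector field $X$. It cannot divide every $Xh$, since its zero set would then be invariant under the whole group. Hence $h^2\mid f$.

If $p=1$, then $J=0$ on $E$ by (\ref{degenerate}). On $E$ we also have $d_\theta\tilde F=-\partial_z\tilde F\,d\la$. Thus $dg\wedge d\bar g$ vanishes on $E$, and hence as a formal series. Taking $g$ as one of the formal coordinates, we see that $\bar g$ is a series in $g$ without constant term. By (\ref{formal}), $g$ divides $\bar f$, and so $h\mid\bar f$.

In both cases $h^2\mid f\bar f$, which contradicts Lemma \ref{algebra}.
\end{proof}

\section{The microscopic limit}\label{micro}

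\subsection{The conditional density of an eigenvalue}

We keep the notation (\ref{Fdef}), with $B$ centered at $x$, and abbreviate $G=G_{\Lambda\setminus B}$. The exterior of $B$ enters through the three matrices
\[
\mathbf d(z)=(\Sigma,\ \partial_z\Sigma,\ \Theta),\qquad\partial_z\Sigma=1_BMG^2M1_B,\qquad\Theta=(GM1_B)^*(GM1_B).
\]
At a simple zero $\la$ of $F$, the kernel of $M_B-\la-\Sigma$ is spanned by one vector $\phi$. The normalized eigenvector of $M$ then has the weight
\[
w_x=|\psi_x|^2=|\phi_x|^2/\langle\phi,(1+\Theta)\phi\rangle
\]
on the line $x$. Let $\chi\in[0,1]$ be a continuous function of $|\partial_zF|J$ and $\|\mathbf d\|$. We take $\chi=1$ when $|\partial_zF|J\ge\eta$ and $\|\mathbf d\|\le1/\eta$. We take $\chi=0$ when $|\partial_zF|J\le\eta/2$ or $\|\mathbf d\|\ge2/\eta$, and also on $\sigma_{\Lambda\setminus B}$. For an eigenvalue $\la$ define
\[
W_x(\la)=(w_x-\ell^{-2})_+\,\chi,\qquad\text{so that}\quad0\le\sum_xW_x(\la)\le1 .
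\]
Only eigenvalues that are $\ell$-attached to $x$ have $W_x\ne0$. By Lemma \ref{count} there are at most $C\max(\ell,\ell_x)^3$ of them.

\begin{lemma}\label{density}
For every $\kappa>0$ there are $\ell$ and $\eta$ such that, for large $L$,
\begin{equation}\label{complete}
\E\sum_j\Big(1-\sum_xW_x(z_j)\Big)\le\kappa n .
\end{equation}
For these $\ell,\eta$ there are $\cF_B$-measurable functions $\rho_x$, supported in $|z|\le2$, such that
\begin{equation}\label{rice}
\E\Big[\sum_jW_x(z_j)\varphi(z_j)\,\Big|\,\cF_B\Big]=\int\varphi(z)\rho_x(z)\,d^2z
\end{equation}
for all bounded measurable $\varphi$. Uniformly in $L$ and $x$, the functions $\rho_x$ are bounded, and $\E|\rho_x(z)-\rho_x(z')|\to0$ as $|z-z'|\to0$.
\end{lemma}

\begin{proof}
Choose a unit eigenvector for each eigenvalue and let $w_x=|\psi_x|^2$. Then
\[
1-\sum_xW_x=\sum_x\min(w_x,\ell^{-2})+\sum_x(w_x-\ell^{-2})_+(1-\chi).
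\]
By part (a), applied with $\lfloor\sqrt\ell\rfloor$, the first sum is at most $C\ell^{-1/2}$ for all but an expected fraction $C\ell^{-4}$ of the eigenvalues. In the second sum, the lines with $\ell_x>\ell$ contribute at most $Cn\ell^{-9}$ to (\ref{complete}), by (\ref{tail}). If $\ell_x\le\ell$, the attached eigenvalues have $\|\mathbf d\|\le C_\ell$, by (\ref{cauchy}) and Cauchy's estimate. By Lemma \ref{regular} they all have $\chi=1$, except on an event whose probability tends to zero with $\eta$. Choosing first $\ell$ and then $\eta$ gives (\ref{complete}).

Where $\chi\ne0$, an eigenvalue is locally a smooth function of $\theta$ with Jacobian $J/|\partial_zF|^2$. The coarea formula gives (\ref{rice}) with
\[
\rho_x(z)=\int_{\{\theta:\,F(\theta,z)=0\}}W_x\,\frac{|\partial_zF|^2}{J}\;p(\theta)\,dS(\theta).
\]
Here $p$ is the conditional density of $\theta$, and $dS$ is surface measure in codimension two. On the support of $\chi$, the data $\mathbf d$ range over a compact set, and $J$ and $|\partial_zF|$ are bounded above and below. By the implicit function theorem, the integral is a bounded and uniformly continuous function of $(z,\mathbf d)$. This holds uniformly in the spatial links of $B$ and, by (G), in $p$.

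It remains to control $\mathbf d(z)$. Lemma \ref{FM} gives $\E\|G(z)M1_B\|^s\le C_\ell$. With $G(z)-G(z')=(z-z')G(z)G(z')$ and the Cauchy--Schwarz inequality, it also gives
\[
\E\big\|(G(z)-G(z'))M1_B\big\|^{s/2}\le C_\ell|z-z'|^{s/2}.
\]
The same bounds hold for $1_BMG$. Hence $\mathbf d(z)-\mathbf d(z')\to0$ in probability as $|z-z'|\to0$, uniformly in $L$ and $x$.
\end{proof}

For any open set $O\subset\C$ the lemma gives $\frac1n\E\#\{j:z_j\in O\}\le\kappa+C_\kappa\operatorname{area}(O)$. This bound passes to weak limits, and $\kappa$ is arbitrary. Part (b) of the theorem follows.

\subsection{Removing a cube}

Next we show that removing $B$ leaves almost all eigenvalues in place. Let $R=\lfloor\log^2L\rfloor$. Unions of spectra are taken with multiplicity.

\begin{lemma}\label{match}
Let $\ell$ be fixed, $L$ large and $\ell_x\le R$. There is a bijection between $\sigma_\Lambda\cup\sigma_{B_R\setminus B}$ and $\sigma_{\Lambda\setminus B}\cup\sigma_{B_R}$ that moves each point by at most $L^{-10}$.
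\end{lemma}

\begin{proof}
Let $F_R=\det(M_B-z-\Sigma_R)$. If $|z|\le2$ and $z$ has distance at least $L^{-14}$ from $\sigma_{\Lambda\setminus B}\cup\sigma_{B_R\setminus B}$, the resolvent identity and (\ref{allz}) give
\begin{equation}\label{close}
\|\Sigma(z)-\Sigma_R(z)\|\le L^Ce^{-R/2}.
\end{equation}
If $z$ also has this distance from $\sigma_{B_R}$, then $\|(M_B-z-\Sigma_R)^{-1}\|\le L^C$. Hence
\[
\frac{Z_\Lambda\,Z_{B_R\setminus B}}{Z_{\Lambda\setminus B}\,Z_{B_R}}=\frac F{F_R}=1+o(1).
\]
Form the union of the discs of radius $L^{-14}$ about the points of all four spectra. By the argument principle, each of its components contains equally many zeros of the numerator and of the denominator. Each component has diameter at most $CL^{-11}$.
\end{proof}

\subsection{Eigenvalues and generic points}

We can now show that the spectrum seen from an eigenvalue looks like the spectrum seen from a generic point. This is an approximate form of Mecke's characterization of the Poisson process \cite{Mecke}.

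Put $r=L^{-3/2}\log^3L$. We consider uniformly bounded measurable functions $\Phi=\Phi_L(z,\sigma)$ of a point $z$ and a multiset $\sigma$ of at most $2n$ points. We call $\Phi$ \emph{stable} if each of the following operations changes it by $o(1)$ as $L\to\infty$, uniformly in $z$ and $\sigma$:
\begin{itemize}
\item moving every point of $\sigma$ by at most $L^{-10}$;
\item adding or deleting at most $\log^7L$ points at distance more than $r$ from $z$.
\end{itemize}

\begin{lemma}\label{mecke}
For stable $\Phi$, as $L\to\infty$,
\[
\E\,\frac1n\sum_j\Phi(z_j,\sigma_\Lambda\setminus z_j)=\E\int\Phi(z,\sigma_\Lambda)\,\hat\rho(z)\,d^2z+o(1).
\]
\end{lemma}

\begin{proof}
Fix $\kappa$, and take $\ell,\eta$ from Lemma \ref{density}. With an error $O(\kappa)$ we insert the factor $\sum_xW_x(z_j)$ on the left. Consider one line $x$. By (\ref{tail}), the event $\ell_x>R$ contributes $o(1)$ to $\E\sum_jW_x(z_j)$. The set
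\[
\{z:\ \dist(z,\sigma_{\Lambda\setminus B})\le L^{-2}\ \text{ or }\ \dist(z,\sigma_{B_R\setminus B})\le R^{-2}\}
\]
is $\cF_B$-measurable and has area $O(1/R)$. By (\ref{rice}), the eigenvalues in it also contribute $o(1)$.

Let $\la$ be one of the remaining eigenvalues with $W_x(\la)\ne0$. Its partner in Lemma \ref{match} must belong to $\sigma_{B_R}$. We claim that no other point of $\sigma_{B_R}$ lies within $2r$ of $\la$. By (\ref{allz}), $F_R$ is holomorphic and bounded by $R^{C_\ell}$ within distance $R^{-2}/2$ of $\la$. By (\ref{close}) and Cauchy's estimate, $\partial_zF_R(\la)=\partial_zF(\la)+o(1)$, and this is bounded away from zero because $\chi\ne0$. Hence $F_R$ is injective within distance $2r$ of $\la$, which proves the claim.

Lemma \ref{match} and stability now give $\Phi(\la,\sigma_\Lambda\setminus\la)=\Phi(\la,\sigma_{\Lambda\setminus B})+o(1)$. The function $\Phi(\cdot,\sigma_{\Lambda\setminus B})$ is $\cF_B$-measurable, so by (\ref{rice})
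\[
\E\sum_jW_x(z_j)\Phi(z_j,\sigma_\Lambda\setminus z_j)=\E\int\Phi(z,\sigma_{\Lambda\setminus B})\rho_x(z)\,d^2z+o(1).
\]
On the right we may replace $\sigma_{\Lambda\setminus B}$ by $\sigma_\Lambda$. This follows again from Lemma \ref{match}, since the $2r$-neighborhood of $\sigma_{B_R}\cup\sigma_{B_R\setminus B}$ has area $o(1)$. All errors are uniform in $x$. With $\rho=\frac1n\sum_x\rho_x$ we obtain
\begin{equation}\label{first}
\E\,\frac1n\sum_j\Phi(z_j,\sigma_\Lambda\setminus z_j)=\E\int\Phi(z,\sigma_\Lambda)\rho(z)\,d^2z+O(\kappa)+o(1).
\end{equation}

Consider the convolution $\Phi*k$ in the variable $z$. A union of $\log^7L$ discs of radius $r$ has $k$-measure at most $r^2\delta^{-2}\log^7L=o(1)$. Thus $\Phi*k$ is stable, even when the added or deleted points are close to $z$. Applying (\ref{first}) to it gives
\[
\E\int\Phi\,\hat\rho\,d^2z=\E\,\frac1n\sum_j(\Phi*k)(z_j,\sigma_\Lambda)=\E\int\Phi\,(\rho*k)\,d^2z+O(\kappa)+o(1).
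\]
By Lemma \ref{density}, $\E\int|\rho*k-\rho|\,d^2z\to0$. Comparing with (\ref{first}) and letting $\kappa\to0$ completes the proof.
\end{proof}

\subsection{The Poisson process}

Let $\mathcal C$ be the class of functions $f>0$ on $\C$ such that $\log f$ is Lipschitz and $f(w)=O(e^{-|w|})$. Write $f_w=f(\cdot+w)$. For any multiset $\sigma$ define $\hat\rho$ by (\ref{unfold}), keeping the prefactor $1/n$. Then $\log\hat\rho$ is Lipschitz with constant $1/\delta$. Put
\[
b(z)=\min\big(1,(\hat\rho(z)\log L-1)_+\big),\qquad
\Phi_f(z,\sigma)=b(z)\exp\Big(-\sum_{\la\in\sigma}f\big(\sqrt{n\hat\rho(z)}\,(\la-z)\big)\Big).
\]

For $\sigma=\sigma_\Lambda$ the cutoff $b$ removes only a mass $O(1/\log L)$ from $\hat\rho$. It also affects only this fraction of the eigenvalues. Indeed, a square of side $\delta$ that contains a point with $b<1$ holds at most $Cn\delta^2/\log L$ eigenvalues, and $C\delta^{-2}$ squares cover the spectrum.

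For $f\in\mathcal C$ the function $\Phi_f$ is stable. The points at unfolded distance more than $\log^2L$ contribute $O(ne^{-\log^2L})$ to the exponent. Where $b\ne0$, they include all points at distance more than $r$ from $z$. The two allowed operations multiply $\hat\rho(z)$ by $1+O(L^{-c})$ for some $c=c(a)>0$, so they move the other unfolded points by $o(1)$. This multiplies the exponent by $1+o(1)$, which changes the exponential by $o(1)$, uniformly.

Define
\[
\cP(f)=\frac1n\sum_j\exp\Big(-\sum_{w\in\Xi_j}f(w)\Big),\qquad
\cQ(f)=\int\Phi_f(z,\sigma_\Lambda)\hat\rho(z)\,d^2z .
\]
We must show that $\cP(f)$ tends to the Laplace functional of $\Pi$, which is $\mathcal L(f)=\exp(-\int(1-e^{-f})\,d^2w)$.

The estimate used for stability also gives two deterministic relations:
\begin{align}
\cQ(f_w)&=\cQ(f)+o(1),\label{shift}\\
-\partial_t\cQ(f+tg)\big|_{t=0}&=\int g(w)e^{-f(w)}\,\cP(f_w)\,d^2w+o(1),\qquad g=O(e^{-|w|}).\label{palm}
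\end{align}
For (\ref{shift}), substitute $z\mapsto z-w/\sqrt{n\hat\rho(z)}$. For (\ref{palm}), differentiation produces a sum over $j$, and in the $j$-th term we substitute $w=\sqrt{n\hat\rho(z)}\,(z_j-z)$. Only $|w|\le\log^2L$ matters. In both cases $z$ moves by at most $r$, over which $\hat\rho$ changes by a factor $1+O(r/\delta)$. The Jacobians are $1+o(1)$ and $n\hat\rho(z)(1+o(1))$ respectively. The error in (\ref{palm}) is uniform when $f$ is multiplied by a number in $[0,1]$.

Fix $f\in\mathcal C$ and let $Y=\cQ(f)-\mathcal L(f)$, regarded as a function of the spectrum. As $\hat\rho\le\delta^{-2}$, the argument given for $\Phi*k$ shows that $Y$ changes by $o(1)$ under both operations, wherever points are added or deleted. Hence $Y\Phi_{tf_w}$ is stable. Lemma \ref{mecke} and (\ref{shift}) give, for fixed $t\in(0,1]$ and $w$,
\[
\E\big[Y\cP(tf_w)\big]=u(t)+o(1),\qquad\text{where}\quad u(t)=\E\big[Y\cQ(tf)\big].
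\]
By (\ref{palm}) and dominated convergence,
\[
u'(t)=-u(t)\int fe^{-tf}d^2w+o(1),
\]
with errors bounded uniformly in $t$. Integrating gives $u(1)=\mathcal L(f)u(0)+o(1)$, and $u(0)=\E Y+o(1)$. Therefore
\[
\E Y^2=u(1)-\mathcal L(f)\,\E Y\longrightarrow0 .
\]
Thus $\cQ(f)\to\mathcal L(f)$ in probability for every $f\in\mathcal C$.

Let $g$ be Lipschitz with compact support. Then $f+tg\in\mathcal C$ for small $|t|$. The function $t\mapsto\cQ(f+tg)$ is convex, so its derivative at $t=0$ converges as well. By (\ref{palm}),
\[
\int g(w)e^{-f(w)}\big(\cP(f_w)-\mathcal L(f)\big)\,d^2w\longrightarrow0\qquad\text{in probability.}
\]
The function $w\mapsto\cP(f_w)$ is Lipschitz uniformly in $L$, because $\log f$ is Lipschitz. Letting $g$ concentrate at the origin, we find $\cP(f)\to\mathcal L(f)$ in probability.

Finally, let $f\ge0$ be Lipschitz with compact support, and let $g=\kappa e^{-|w|}$. Both $g$ and $f+g$ belong to $\mathcal C$, and
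\[
0\le\cP(f)-\cP(f+g)\le1-\cP(g).
\]
Letting $L\to\infty$ and then $\kappa\to0$ gives $\cP(f)\to\mathcal L(f)$ in probability. A countable family of such Laplace functionals determines weak convergence of point processes. This proves part (c) of the theorem. \qed

\section{Conclusions}\label{con}

We have found the microscopic eigenvalue statistics of the four-dimensional staggered Dirac operator for $N\ge3$ colors, at fixed temporal extent and sufficiently large fixed $\mu$. After division by $e^\mu$ the spectrum lies in a thin ring. On the scale of the level spacing it is nevertheless two-dimensional and uncorrelated. The bulk level repulsion of the complex matrix models is thus absent in this regime, in any volume large enough and for all ensembles of the form (\ref{QCD}).

We have not estimated the threshold $\mu_0$ numerically, and we do not claim that it lies below the values simulated in \cite{MPW}. It depends on $T$ and on the coupling, so the theorem makes no statement about zero temperature or the continuum limit. The weight must be positive, which excludes the phase of the quark determinant.

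Large $\mu$ was needed for the localization estimate. The algebraic Lemma \ref{algebra} holds for every $\mu>0$ at spectral parameters of $D(\mu)$ of modulus greater than $3$, so it may also be useful where localization has another origin. It would be interesting to know whether the change from Ginibre to Poisson statistics becomes a sharp Anderson transition in infinite volume, and where its mobility edge lies in the complex plane.

\end{document}
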